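# How close to the stall? Sharp limits on path-angle control in the averaged model of a perching ornithopter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruiz and Acosta proposed a model-free adaptive controller for ornithopter perching, meant to operate up to and beyond the stall. We determine how far it can be improved in their wingbeat-averaged, constant-speed design model, as the lift margin $\mu$ tends to zero at a nondegenerate stall. First, every causal controller that keeps a fixed $\mathcal L_2$ gain from gusts to position error, on a small envelope containing the stall, can be driven out of that envelope by a path-angle upset of order $\mu^{3/4}$. Second, for smooth time-invariant regulators of any dimension, adaptive or not, we find the sharp limit on upsets and turn commands. None can safely accept a step in turn rate of more than three quarters of the margin, and those that hold altitude exactly become unstable before the stall. The attitude controller of Ruiz and Acosta attains this limit when its estimates start at the true values. Third, if the pitch acceleration can be assigned, a continuous fractional-power feedback accepts any prescribed fraction of the margin below one, with bounded errors.

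## I. Introduction

Perching is flown with almost no lift to spare. The vehicle slows down to soften the impact and then pitches up, so the largest demand on the wing comes when the wing has least to give. The aerodynamics are also poorly known in this regime, which makes model-free control attractive.

Ruiz and Acosta [1] combine a two-phase perching maneuver with an adaptive backstepping controller that extends the fixed-wing design of [2]. Their turn rate is limited by the maximum lift coefficient, and it is commanded as a step. Their convergence result rests on a sign property of the lift curve that holds only near the trim. This leaves open how large an error can be recovered, and whether another controller would do better. A satisfactory answer should: **R0)** apply to a whole class of controllers; **R1)** quantify the recoverable errors; and **R2)** cover adaptive loops, whose equilibria are not isolated. We review the literature against these requirements.

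The closest work is the loss-of-control analysis of Kwatny et al. [3], which shows that regulation degenerates at bifurcations of the trim. Pucci [4] shows that the stall can make the equilibrium attitude jump along a smooth reference. In process control, non-monotone steady-state maps are known to destabilize integral action [5]. These obstructions are qualitative, and do not address **R1**. Constructive methods cover integral regulation of the path angle [6], prescribed angle-of-attack limits [7], and passage through singularities of a known model [8]. They do not address **R0**. Limits on all feedback laws are known for uncertain growth in discrete-time systems [9], a different mechanism from the one studied here.

Some of our ingredients are classical. For one fixed planar loop, the exponent $3/4$ is the usual scaling near a Bogdanov–Takens point [10]. The ratio $3/4$ appears in the step buckling of an undamped quadratic spring [11]. We also use the blow-up argument of Keller and Osserman [12], and fractional-power feedback in the spirit of [13]. What is new, to our knowledge, is that these scalings bind entire classes of controllers, with sharp constants.

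The contributions, all for the model of Section II, are as follows.

- **C1.** An explicit bound on the upset tolerated by any causal controller with a given gust gain. For small margins and envelopes, the virtual control of [1] with moderate gain is within a factor $1.241$ of this bound. It is optimal to leading order when the gravity damping of a descent is included.
- **C2.** The sharp small-margin limit for smooth regulators, meeting **R0–R2**. It depends on the controller through a single number. The attitude controller of [1], with exact initial estimates and an unsaturated tail, attains it.
- **C3.** A fractional-power law that exceeds the turn limit of C2, assuming an assignable pitch acceleration.

Section II presents the model. Section III proves C1, and Section IV proves C2 and C3. Section V collects the results and Section VI concludes.

**Notation.** Vectors are columns and $|\cdot|$ is the Euclidean norm. The symbol $*$ denotes convolution on $[0,t]$. Positive constants $C$ may change from line to line.

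## II. Ornithopter dynamics near the stall

We use the attitude design model of [1]. The lift is averaged over the wingbeat and the tail lift is neglected. The speed $V$, the reduced frequency and the weight component normal to the reference path are frozen. The variables are:

- $e=\gamma-\gamma_R$: path-angle error.
- $h$: its integral, so that $Vh$ is the cross-track error to first order.
- $x$: angle of attack, measured from the straight-flight trim.
- $\ell$: lift in excess of its trim value, divided by $mV$.
- $\omega=\dot\gamma_R\ge0$: commanded turn rate, constant for $t\geq 0$.

The dynamics are
$$\dot h=e,\qquad \dot e=\nu e+\ell-\omega,\qquad h(0)=0, \tag{1}$$
and the wing closes the loop through $\ell=\eta(x)$. The model of [1] has $\nu=0$. Keeping the first-order gravity term gives $\nu=g\sin\gamma_R/V$, which is negative in a descent. The pitch dynamics and the tail are regarded as part of the controller.

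**Property 1 (nondegenerate stall).** The lift curves $\eta_\sigma(x)$ are $C^3$ in $(x,\sigma)$, with $\eta_\sigma(0)=0$. For some $\kappa,C_0>0$ and small $|x|$ and $\sigma\geq 0$,
$$|\eta_\sigma(x)-\kappa x(2\sigma-x)|\le C_0(|x|^3+\sigma^3). \tag{2}$$

This holds for any smooth wing trimmed at a distance $\sigma$ below a nondegenerate maximum of lift. The *lift margin* is $\mu=\max\eta_\sigma=\kappa\sigma^2(1+\mathcal O(\sigma))$, with the maximum taken near $x=0$. It is the largest sustainable turn rate. Moreover,
$$\sigma^{-2}\eta_\sigma(\sigma y)\to\kappa y(2-y)\quad\text{in } C^1 \text{ on compact sets.} \tag{3}$$

An *upset* of size $\Delta\geq0$ is an initial condition with $e(0)=-\Delta$.

## III. Limits for every controller

Throughout this section $\omega=0$ and $\nu\le0$.

**Gust gain.** Fix a compact envelope $\mathcal F\ni0$ of angles of attack, and a reference wing with linear lift $ax$, $a>0$. In a gust its lift is $\ell=ax+d$. A controller has *gust gain* $(K,\beta)$ on $\mathcal F$ if, for every upset and every gust $d$,
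$$\int_0^T h^2\,dt\le K^2\int_0^T d^2\,dt+\beta\Delta^2 \tag{4}$$
as long as $x$ remains in $\mathcal F$. Nothing else is assumed. The controller may be discontinuous, time-varying or infinite-dimensional, and it may measure the lift.

Every motion of the true wing is also a motion of the reference wing, in the gust $d=\eta(x)-ax$. Hence (4) obliges the controller to treat the stall as a downdraft. To exploit this, choose $r_0,r_1>0$ such that
$$\eta(x)\le r_0-r_1\big(\eta(x)-ax\big)^2\quad\text{on }\mathcal F, \tag{5}$$
and put $r=r_1/K^2$ and $Y_*=\sqrt{r_0/r}$. Let $Y=-h$. Integrating (1) gives $\dot Y=\Delta+\nu Y-\int_0^t\eta$. By (4) and (5),
$$\dot Y\ge v+|\nu|(Y_*-Y),\qquad v:=\Delta-r\beta\Delta^2-|\nu|Y_*+r\int_0^t(Y^2-Y_*^2). \tag{6}$$

**Proposition 1.** *Let $\eta$ be continuous and satisfy (5), and let the controller satisfy (4). If a motion stays in $\mathcal F$ for all $t\ge0$, then*
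$$\Delta-r\beta\Delta^2\le|\nu|Y_*+\sqrt{4r_0Y_*/3}. \tag{7}$$

*Proof.* Suppose (7) fails, and define
$$H=\tfrac12v^2-r\int_Y^{Y_*}(Y_*^2-y^2)\,dy .$$
Then $v(0)>0$ and $H(0)=\frac12v(0)^2-\frac23r_0Y_*>0$. While $0\le Y\le Y_*$, (6) gives
$$\dot H=r(Y_*^2-Y^2)(\dot Y-v)\ge0,$$
and so $\dot Y\ge v\ge\sqrt{2H(0)}$. Therefore $Y$ reaches $Y_*$ in finite time, with $v>0$.

Let $Z=Y-Y_*$, so that $\dot Z\ge v-|\nu|Z$ and $\dot v\ge2rY_*Z$. Let $\varsigma>0$ solve $\varsigma(\varsigma+|\nu|)=2rY_*$. Then
$$\tfrac{d}{dt}(v+\varsigma Z)\ge\varsigma(v+\varsigma Z),$$
so $v+\varsigma Z$ grows exponentially. But $\eta$ is bounded on $\mathcal F$, so $Y$ and $v$ grow at most polynomially. This is a contradiction. ∎

**Small margins.** Take $\mathcal F=[-\rho,\rho]$ and $\eta=\eta_\sigma$. The *tolerance* $\Delta^*$ is the supremum of the $\Delta$ such that every smaller upset keeps $x$ in $\mathcal F$ forever. In the rest of this section, $o(1)$ refers to $\sigma\to0$ followed by $\rho\to0$.

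On $\mathcal F$ we have $|\eta_\sigma(x)-ax|\le(a+o(1))|x|$. Also, $2\sigma x\le\sigma^2/\vartheta+\vartheta x^2$ for $0<\vartheta<1$. By (2), inequality (5) holds with
$$r_0=\frac{\kappa\sigma^2}{\vartheta}(1+o(1)),\qquad r_1=\frac{\kappa(1-\vartheta)}{a^2}(1+o(1)). \tag{8}$$

For comparison, consider the virtual control of [1], which sets the pitch-rate error equal to $-ce$. Applied exactly, with the pitch unchanged by the upset, it gives
$$x=-ch-e. \tag{9}$$

**Proposition 2.** *Under Property 1, fix $a,K,\beta$ and $\nu$. Every controller satisfying (4), even one that depends on $\sigma$, has*
$$\Delta^*\le(1+o(1))\begin{cases}(4/3)^{3/4}\sqrt{8\kappa aK/3}\;\sigma^{3/2},&\nu=0,\\ 2|\nu|aK\sigma,&\nu<0.\end{cases} \tag{10}$$
*If $|\nu|<c\le a/2$, the law (9) satisfies (4) with $K=1/(ac)$ and $\beta=(a+|\nu|)K^2$. To leading order, it attains (10) for $\nu<0$, and it is within the factor $(4/3)^{3/4}<1.241$ of (10) for $\nu=0$.*

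*Proof.* Insert (8) in (7), with $\vartheta=3/4$ if $\nu=0$ and $\vartheta=1/2$ if $\nu<0$. This gives (10).

On the reference wing, (9) gives $\ddot h+a_1\dot h+a_0h=d$, where $a_1=a+|\nu|$ and $a_0=ac$. Squaring,
$$d^2=\ddot h^2+(a_1^2-2a_0)\dot h^2+a_0^2h^2+\tfrac{d}{dt}\big(a_1\dot h^2+2a_0h\dot h+a_1a_0h^2\big).$$
Since $a_1^2\ge2a_0$, the last bracket is nonnegative, and integration gives (4).

On the true wing, $\dot x=-(c+\nu)e-\eta_\sigma$. The function $W=\frac12(c+\nu)e^2+\int_0^x\eta_\sigma$ satisfies
$$\dot W=\nu(c+\nu)e^2-\eta_\sigma^2\le0.$$
By (3), $\eta_\sigma$ has a post-stall zero $x_+=(2+o(1))\sigma$, and
$$W_+:=\int_0^{x_+}\eta_\sigma=\big(\tfrac43+o(1)\big)\kappa\sigma^3<\int_0^{-2\sigma}\eta_\sigma .$$
Hence the set $\{W<W_+,\ -2\sigma<x<x_+\}$ is forward invariant.

If $\nu=0$, the initial state $(e,x)=(-\Delta,\Delta)$ lies in this set whenever $\Delta^2\le(1-o(1))\,8\kappa\sigma^3/(3c)$.

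If $\nu<0$, let $z=x+(c+\nu)e/\nu$. Then $\dot z=c\eta_\sigma/\nu$ and $z(0)=c\Delta/|\nu|$. Suppose $0<z(0)<x_+$. While $e<0$ we have $0<x<z\le z(0)$, because $\dot x>0$ at $x=0$ and $z$ decreases for $x\in(0,x_+)$. If $e$ ever vanishes, the state is then in the invariant set. Thus $\Delta^*\ge|\nu|x_+/c$. Since $aK=1/c$, both claims follow. ∎

**Remark 1.** These limits do not come from a lack of lift. Holding $x$ at the known stall angle would cancel any upset, but it would give up (4). A climb is different. If $\nu>0$, then $\dot e\le\nu e+\mu$, so no control within $\mathcal F$ recovers from $\Delta>\mu/\nu$. The exponents of $\mu$ in these three bounds are $1/2$ in descent, $3/4$ in level flight and $1$ in a climb.

## IV. Nonlinear control

From now on $\nu=0$, as in [1], and Property 1 is assumed. We do not assume (4).

### A. Smooth regulators

Collect the vehicle and controller states in $X\in\mathbb R^n$. Two of its coordinates are $e=\mathbf e^TX$ and $x=\mathbf x^TX$. With the lift as an input, write
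$$\dot X=F(X,\ell,\omega,\sigma),\qquad F(0,0,0,\sigma)=0,\qquad \mathbf e^TF=\ell-\omega, \tag{11}$$
where $F$ is $C^2$ near the origin. This allows feedforward of the turn rate, and gains scheduled smoothly on $\sigma$ up to $\sigma=0$. Let $b=F_\ell(0)$ and $L=F_X(0)+ab\mathbf x^T$. Then
$$\dot X=LX+bd \tag{12}$$
is the linearized loop on the reference wing.

**Property 2 (regulation).** For some $a>0$, every solution of (12) with constant $d$ converges, and $e\to0$.

A constant $d$ is an error in the trim. Property 2 thus asks only that the controller correct unknown trims on one unstalled wing. We call such a loop a *smooth regulator*. Zero eigenvalues, such as those of unidentified parameters, are allowed.

By Property 2, $\exp(tL)$ converges to a projector $P$, and $\exp(tL)(I-P)$ decays exponentially. Also $Pb=0$ and $\mathbf e^TP=0$. Define
$$L^\#=-\int_0^\infty\exp(tL)(I-P)\,dt,\qquad \zeta^T=\mathbf e^TL^\# ,$$
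so that $L^\#L=I-P$. The solution of (12) from $X=0$ tends to $-L^\#bd$, and its $e$-component tends to zero. Therefore
$$\zeta^TL=\mathbf e^T,\qquad\zeta^Tb=0. \tag{13}$$
Along this solution $h=\zeta^TX$ and $x\to-d/a$. The *droop* is the height lost per unit of retrimming:
$$\Lambda:=-h(\infty)/x(\infty)=-a\,\zeta^TL^\#b. \tag{14}$$

**Test maneuver.** Fix $\lambda\in[0,1]$, $\delta\ge0$ and $M\geq\delta$. Close the loop with $\ell=\eta_\sigma(x)$, and take
$$\omega=\lambda\kappa\sigma^2,\qquad e(0)=-\delta\sigma^{3/2},\qquad|X(0)|\le M\sigma^{3/2}. \tag{15}$$
To leading order, $\lambda$ is the fraction of the margin demanded by the turn. Put
$$u=\sqrt{1-\lambda},\qquad B(\lambda)=\int_0^{1+u}(2y-y^2-\lambda)\,dy=\tfrac13(1+u)^2(2u-1).$$
Note that $B(0)=4/3$, and that $B(\lambda)<0$ exactly when $\lambda>3/4$.

The main difficulty is to control all the hidden states of the regulator. The following estimates, proved in the Appendix, do so. Let $Q(t)=\int_0^t|X|^2$ and $S(t)=\int_0^tQ$.

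**Lemma 1.** *There are $\rho,C>0$, depending only on the regulator and the family $\eta_\sigma$, with the following property. Given $T$ and $M$, there is $C_T$ such that, for small $\sigma$, solutions with data (15) satisfy*
$$Q\le-Ce+C_T\sigma^{3/2},\qquad S\le C|X|+C_T\sigma, \tag{16}$$
$$|PX|+|h-\zeta^TX|\le CQ+C_T\sigma^{3/2}, \tag{17}$$
*as long as $t\le T\sigma^{-1/2}$ and $X$ has remained in the ball $|X|\le\rho$. In that ball,*
$$\dot X=LX-abx+R,\qquad|R|\le C(|X|^2+\sigma^2). \tag{18}$$

**Proposition 3 (three-quarter laws).** *For every smooth regulator with $\Lambda>0$ there is $\rho_1>0$ with the following property. If*
$$\delta^2>2\kappa\Lambda B(\lambda), \tag{19}$$
*then there is $T$ such that, for all small $\sigma$, every solution with data (15) reaches $e=-\rho_1$ by time $T\sigma^{-1/2}$.*

The loss $\rho_1$ does not shrink with $\sigma$. In straight flight, it is triggered by an upset just above $\sqrt{8\kappa\Lambda/3}\,\sigma^{3/2}$, which is of order $\mu^{3/4}$. With no upset at all, it is triggered by any turn with $\lambda>3/4$, whatever the gains.

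*Proof.* Define
$$f(y)=\lambda-2y+y^2,\qquad U(y)=\frac{\delta^2}{\Lambda^2}+\frac{2\kappa}{\Lambda}\int_0^yf .$$
By (19), $U>0$ on $(0,\infty)$. Either $U(0)>0$, or $\delta=0$ and $f(0)>3/4$. Hence $T_*=\int_0^\infty U^{-1/2}dy$ is finite. Take $T=T_*+3$.

**Step 1. Leaving the ball forces the loss.** Suppose $|X|$ first equals $\rho$ at a time $t\le T\sigma^{-1/2}$. By (18), $|\dot X|\le C\rho$ in the ball for small $\sigma$. So $|X|\ge\rho/2$ for a time of at least $1/(2C)$, and $Q(t)\ge\rho^2/(8C)$. By (16), $e(t)\le-\rho_1$ for small $\sigma$, where $\rho_1$ depends only on $\rho$ and $C$.

It remains to exclude a sequence $\sigma\to0$ of solutions that stay in the ball up to time $T\sigma^{-1/2}$. Suppose there is one.

**Step 2. Compactness.** Let $\tau=\sigma^{1/2}t$, with primes for $\tau$-derivatives. Let hats denote division by $\sigma$. Then $\hat S''=|\hat X|^2$ and $\hat S'\ge0$. By (16), the function $A=\hat S-C_T$ satisfies $A''\ge C^{-2}A^2$ wherever $A>0$.

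If $A(T-1)=A_0>0$, then $(A')^2\ge\frac23C^{-2}(A^3-A_0^3)$ on $[T-1,T]$. Separating variables gives $1\le CA_0^{-1/2}$. Thus $\hat S(T-1)$ is bounded uniformly in $\sigma$. By convexity, so is
$$\int_0^{T-2}|\hat X|^2d\tau=\hat S'(T-2)\le\hat S(T-1).$$

Work on $J=[0,T-2]$ and pass to a subsequence with $\hat X\rightharpoonup\bar X$ in $\mathcal L_2$. We have $\hat h'(0)=-\delta$, and $\hat h''=\sigma^{-2}\eta_\sigma(x)-\kappa\lambda$ is bounded in $\mathcal L_1$. So we may also assume that $\hat h$ converges uniformly to a Lipschitz function $\bar h$.

**Step 3. Only the droop survives.** On $J$ we have $Q=\mathcal O(\sigma^{3/2})$. Hence (17) gives $P\bar X=0$ and $\bar h=\zeta^T\bar X$. Equation (18) reads
$$\sigma^{1/2}\hat X'=L\hat X-ab\hat x+R/\sigma,$$
and $R/\sigma\to0$ in $\mathcal L_1$. With $y=\mathbf x^T\bar X$, the distributional limit is $L\bar X=aby$. Thus $\bar X=aL^\#by$, and (14) gives $\bar h=-\Lambda y$. In particular $y$ is Lipschitz and $y(0)=0$.

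We claim that, uniformly on $J$,
$$\sigma^{-2}\eta_\sigma(x)\le\kappa(2\hat x-2y\hat x+y^2)+\mathcal O(\sigma). \tag{20}$$
Where $|\hat x|\le4\max|y|$, this follows from (2) and $\hat x^2\ge2y\hat x-y^2$. Elsewhere, the cubic error is at most $C_0\rho\hat x^2\le\kappa\hat x^2/2$, by the choice of $\rho$ in the Appendix, and $\hat x^2/2\ge2y\hat x$. This proves (20).

The right side of (20) converges weakly to $\kappa(2y-y^2)$. The integral from $0$ to $\tau$ of the slack in (20) is nonnegative, nondecreasing and uniformly bounded. By Helly's selection theorem,
$$\Lambda y'(\tau)=\delta+\kappa\int_0^\tau f(y)+N(\tau)\quad\text{a.e.}, \tag{21}$$
for some nonnegative nondecreasing $N$.

**Step 4. Escape.** Take the right-continuous version of $y'$, whose jumps are all upward. It is positive for small $\tau>0$, because $\delta>0$ or $f(0)>0$. While it stays positive, (21) gives $d(y'^2)\ge dU(y)$ as measures, so $y'\ge\sqrt{U(y)}$. Since $U>0$ on $(0,\infty)$, $y'$ can never vanish. Separating variables gives $T-2\le T_*$, a contradiction. ∎

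### B. Attitude control of Ruiz and Acosta

We now show that (19) is sharp. Assume that the trim lies strictly inside the limits of the tail and of the parameter projection. Let $c=c_1$ and $\bar k=\bar k_3>1$ be the gains of [1], and let $s=\tilde e_3$ be its last backstepping error. In the notation of [1], rescale the parameter error and the regressor as
$$\phi=\sqrt{c|\Theta^1_{L_t}|}\;\Gamma_\gamma^{-1/2}\tilde\Phi,\qquad\psi=V^2\beta_{2t}\,\mathrm{sign}(\Theta^1_{L_t})\sqrt{|\Theta^1_{L_t}|/c}\;\Gamma_\gamma^{1/2}\Psi .$$
The closed loop becomes
$$\begin{aligned}\dot e&=\ell-\omega,&\dot s&=c(\ell-\omega)-c\bar ks+\phi^T\psi+\chi\,(\ell-\eta_\sigma(x)),\\ \dot x&=s-ce-(\ell-\omega),&\dot\phi&=-s\psi.\end{aligned} \tag{22}$$
The smooth factor $\chi$ gives the pitching moment of a lift disturbance, which is absent on the true wing. We only use that $\psi(x,s,\sigma)$ is smooth, with $\psi_0:=\psi(0)\ne0$.

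In the linearization (12), the components of $\phi$ orthogonal to $\psi_0$ are constant and decoupled. The other four states have characteristic polynomial
$$D(p)(p^2+ap+ac)-a(c+\chi(0))p^2,\qquad D(p)=p^2+c\bar kp+|\psi_0|^2 .$$
For small $a>0$, two roots are near those of $D$. The other two are $\pm i\sqrt{ac}-a/2+\mathcal O(a^{3/2})$. All four are stable.

At equilibrium $\ell=s=e=\phi^T\psi_0=0$, so Property 2 holds. The linearization also conserves $x+e+ch+\phi^T\psi_0/|\psi_0|^2$. Hence $\Lambda=1/c$.

On the true wing, put $\bar\eta=\eta_\sigma-\omega$. The Lyapunov function of [1] is
$$W=\frac c2e^2+\int_0^x\bar\eta+\frac{s^2+|\phi|^2}{2c},\qquad\dot W=-\bar\eta^2+2s\bar\eta-\bar ks^2 . \tag{23}$$
Its derivative is negative definite in $(\bar\eta,s)$.

**Proposition 4.** *The loop (22) is a smooth regulator with $\Lambda=1/c$. If $\delta^2<2\kappa\Lambda B(\lambda)$ and $\sigma$ is small, every solution with data (15) and $\phi(0)=0$ satisfies $x=\mathcal O(\sigma)$ and $e=\mathcal O(\sigma^{3/2})$ uniformly in time, and $e\to0$.*

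*Proof.* The first claim was shown above. On a fixed interval $[0,t_0]$, $\sigma^{-3/2}X$ is within $o(1)$ of a solution of the linearization of (22) with $\ell=\omega=\sigma=0$. In that system $e$ is constant and, since $\phi(0)=0$, the pair $(s,\phi)$ decays exponentially. Also, $\int_0^x\bar\eta=\mathcal O(\sigma^{7/2})$ on this interval. We can therefore fix $t_0$ and $\varepsilon>0$ so that, for small $\sigma$,
$$W(t_0)\le(\kappa B(\lambda)-\varepsilon)\sigma^3 .$$

By (3), $\bar\eta$ has exactly two zeros in $[-2\sigma,3\sigma]$, namely $x_\pm=(1\pm u+o(1))\sigma$. Moreover,
$$\int_0^{x_+}\bar\eta=(\kappa B(\lambda)+o(1))\sigma^3<\int_0^{-2\sigma}\bar\eta .$$
So (23) confines $x$ to a compact subinterval of $(-2\sigma,x_+)$, and keeps $e,s,\phi$ of order $\sigma^{3/2}$. By LaSalle's principle, the solution approaches an invariant set on which $s=0$ and $x=x_-$. There $\dot x=0$, so $e=0$. ∎

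### C. Guidance law

In level flight, the guidance law of [1] changes the path-angle reference by $-k_Gh$ to first order. Whenever the guided loop has Property 2, its steady state satisfies $e+k_Gh=0$ and $e=0$. Hence $\Lambda=0$. The next result covers this case.

**Proposition 5.** *If a smooth regulator has $\Lambda\le0$, the straight-flight trim $X=0$ is linearly unstable for all small $\sigma>0$.*

*Proof.* Define $L_\sigma,b_\sigma$ like $L,b$, but at parameter $\sigma$. They differ from $L,b$ by $\mathcal O(\sigma)$. Let
$$G_\sigma(p)=\mathbf e^T(pI-L_\sigma)^{-1}b_\sigma,\qquad a_\sigma=\eta_\sigma'(0)=2\kappa\sigma+\mathcal O(\sigma^2).$$
The Jacobian at the trim is $L_\sigma+(a_\sigma-a)b_\sigma\mathbf x^T$. The $e$-row of (11) gives $pG_\sigma=1+a\mathbf x^T(pI-L_\sigma)^{-1}b_\sigma$. So a point $p$ outside the spectrum of $L_\sigma$ is an eigenvalue of the Jacobian if
$$a_\sigma+(a-a_\sigma)\,pG_\sigma(p)=0. \tag{24}$$

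By (13) and (14), $aG_0(p)=\Lambda p+\mathcal O(p^2)$. Also $G_0\not\equiv0$, since $\mathbf e^Tb=1$. Thus $apG_0(p)=g_0p^j(1+\mathcal O(p))$ with $g_0\neq0$, where either $j=2$ and $g_0<0$, or $j\ge3$.

Near $p=0$ we have $(pI-L)^{-1}=\mathcal O(1/|p|)$, while $\mathbf e^T(pI-L)^{-1}$ and $(pI-L)^{-1}b$ are bounded. The resolvent identity therefore gives $G_\sigma-G_0=\mathcal O(\sigma)$ for $|p|$ of order $\sigma^{1/j}$.

Put $p=\sigma^{1/j}z$ and divide (24) by $\sigma$. The left side converges to $2\kappa+g_0z^j$, locally uniformly for $z\ne0$. This polynomial has a root with positive real part. By Hurwitz's theorem, so does (24). ∎

### D. Fractional-power control

The turn limit can be exceeded by giving up smoothness. Suppose that the tail can assign the pitch acceleration, and let $q$ be the pitch-rate error. With a servo of unit bandwidth, we propose
$$\dot x=q-\dot e,\qquad\dot q=-2q-x+x_c,\qquad x_c=-ch-k_f\,\mathrm{sign}(e)|e|^{2/3}. \tag{25}$$
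This feedback is continuous and does not depend on $\sigma$. Solving the servo equations gives
$$x=w_1*x_c-w_2*\dot e+(\text{free response}), \tag{26}$$
where $w_1=t\exp(-t)$ and $w_2=(1+t)\exp(-t)$.

**Proposition 6.** *Let $0\le\lambda<1$, $c>0$, $k_f^3>6c/(\kappa(1-\lambda))$ and $0\le\delta<k_f^{-3/2}$. For small $\sigma$, every solution of (1), (25) with data (15) satisfies, for all $t\ge0$,*
$$|h|\le\sigma/c,\qquad|e|\le(2\sigma/k_f)^{3/2},\qquad|x|\le\sigma+\mathcal O(\sigma^{3/2}).$$

*Proof.* Initially $|ch|<\sigma$ and $|x_c|<\sigma$. Work on the maximal interval $[0,t_1)$ on which both hold. There the bound on $e$ follows from (25).

Integration by parts gives $w_2*\dot e=\mathcal O(\sigma^{3/2})$, and the free response has the same order. Since $w_1\ge0$ has unit mass, (26) gives the bound on $x$. Hence $|\dot e|\le C\sigma^2$, and
$$|x_c(t)-x_c(t')|\le C\sigma^{3/2}|t-t'|+C\sigma^{4/3}|t-t'|^{2/3}.$$
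It follows that $t_1\ge\sigma^{-1/2}/C$ and, by (26), that
$$|x-x_c|\le C\sigma^{4/3}+\sigma(1+t)\exp(-t).$$

Suppose $t_1<\infty$. Then $x=x_c+o(\sigma)$ at $t_1$. The inequalities $|x_c|\le\sigma$ imply $\pm\dot h\le((\sigma\mp ch)/k_f)^{3/2}$, so $|ch|$ cannot reach $\sigma$ in finite time. Thus $x_c(t_1)=\pm\sigma$ and $e(t_1)\ne0$. At that time,
$$|e|^{1/3}\dot x_c=-ce|e|^{1/3}-\tfrac23k_f\,\dot e,\qquad c|e|^{4/3}\le4c\sigma^2/k_f^2 .$$
If $x_c=\sigma$, then $\dot e=\kappa\sigma^2(1-\lambda+o(1))$, and the gain condition gives $\dot x_c<0$. If $x_c=-\sigma$, then $\dot e=-\kappa\sigma^2(3+\lambda+o(1))$, and $\dot x_c>0$. Neither is possible at a first exit. Hence $t_1=\infty$. ∎

**Remark 2.** The exponent $2/3$ makes the damping term as large as the integral term at every small margin. In a smooth regulator it is smaller by a factor $\sigma^{1/2}$. The price is an unbounded small-signal gain. Proposition 6 asserts boundedness, not convergence.

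## V. Results

The table summarizes the limits to leading order.

| Controllers | Test | Upper limit | Achieved |
|---|---|---|---|
| Gust gain $K$, $\nu<0$ | Upset | $2\lvert\nu\rvert aK\sigma$ | The same, by (9) |
| Gust gain $K$, $\nu=0$ | Upset | $1.241\sqrt{8\kappa aK/3}\,\sigma^{3/2}$ | $\sqrt{8\kappa aK/3}\,\sigma^{3/2}$, by (9) |
| Smooth, $\Lambda>0$ | Upset | $\sqrt{8\kappa\Lambda/3}\,\sigma^{3/2}$ | The same, by (22) |
| Smooth, $\Lambda>0$ | Turn step | $3\mu/4$ | The same, by (22) |
| Smooth, $\Lambda\le0$ | Trim | Unstable | — |
| Continuous | Turn step | $\mu$ | Any fraction below one, by (25) |

Proposition 1 also applies at finite margins. As an illustration, not an identified airframe, take the exact parabola $\eta=\kappa x(2\sigma-x)$ with $\kappa=20$, $\sigma=0.05$ and $\mathcal F=[-0.1,0.1]$, in radians and seconds. Let $a=10$ and $\nu=0$, and use the gain $c=3$ of [1].

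The law (9) has $K=1/30$ and $\beta=1/90$. Its invariant set contains every upset up to $0.038$ rad. On the other hand, (5) holds with $r_0=1/15$ and $r_1=1/20$. By (7), no controller with the same gust gain stays in $\mathcal F$ after an upset of $0.061$ rad.

With guidance, the ideal pitch-rate law $q=-c(e+k_Gh)$ has characteristic polynomial $p^3+a_\sigma(p^2+cp+ck_G)$. It is asymptotically stable exactly when $a_\sigma>k_G$. For the value $k_G=4$ of [1], this example is unstable whenever the trim is less than $0.1$ rad below the stall.

## VI. Conclusions and future work

In the design model of [1], and for small lift margins, no smooth regulator with the same droop improves on the leading-order tolerance of its attitude controller. The turn-rate bound used to plan the maneuver, however, is not fully available to any smooth regulator. Near the stall, a step command must be limited to three quarters of the margin. A fractional-power term recovers almost all of the remaining quarter.

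Three questions remain open. In level flight, the optimal constant over all controllers satisfying (4) is determined only up to the factor $1.241$. Propositions 2–6 are asymptotic, and we have not established their range of accuracy for a particular prototype. Finally, the model excludes speed variations and the wingbeat ripple. That ripple might reveal the local lift slope, and so let a controller distinguish a stall from a downdraft.

## Appendix: Proof of Lemma 1

Fix a small $\rho_0$ with $C_0\rho_0\le\kappa/4$, and let $\rho\le\rho_0$. Below, $C$ is independent of $\rho$, $T$ and $M$, whereas $C_T$ may depend on $T$ and $M$.

For $|x|\le\rho_0$, (2) gives
$$|\eta_\sigma(x)|\le C(x^2+\sigma^2),\qquad\eta_\sigma(x)\le C\sigma^2-\kappa x^2/2 .$$
Since $F_\sigma(0)=0$ and $\omega\le\kappa\sigma^2$, Taylor's formula gives (18).

By (13) and $PL=0$, $Pb=0$, we have $\frac{d}{dt}PX=PR$ and $\frac{d}{dt}(\zeta^TX-h)=\zeta^TR$. Also $\int_0^t|R|\le CQ+C_T\sigma^{3/2}$. This proves (17).

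Integrating $\dot e=\eta_\sigma-\omega$, with $e(0)\le0$ and $\omega\ge0$, gives
$$\frac\kappa2\int_0^tx^2\le-e(t)+C_T\sigma^{3/2}. \tag{27}$$

Since $\exp(tL)(I-P)$ decays exponentially, variation of constants and Young's convolution inequality give
$$\int_0^t|(I-P)X|^2\le C\int_0^tx^2+C\rho^2Q+C_T\sigma^{3/2}.$$
By (17) and the monotonicity of $Q$,
$$\int_0^t|PX|^2\le CQS+C_T\sigma^{3/2}.$$
Adding the last two estimates, we obtain a constant $C_1$ such that
$$Q\le C_1\Big(\int_0^tx^2+\rho^2Q+SQ\Big)+C_T\sigma^{3/2}.$$

Require $C_1\rho^2\le1/4$, and work on the maximal interval where $S\le1/(4C_1)$. The terms in $Q$ on the right can then be absorbed, and (27) gives the first inequality in (16). Integrating it yields $S\le-Ch+C_T\sigma$. By (17),
$$|h|\le C|X|+CQ+C_T\sigma^{3/2}\le C|X|+C_T\sigma^{3/2},$$
which gives the second inequality in (16).

Finally, decrease $\rho$ so that $C\rho\le1/(8C_1)$, with $C$ the constant in that inequality. For small $\sigma$ we then have $S<1/(4C_1)$ strictly. By continuity, the restriction on $S$ is never reached, and the estimates hold on the whole stated interval. ∎
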